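\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A $4/3$ Barrier for Monotone Hessian-Driven Damping in the Stochastic Nesterov Dynamic on Coercive Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
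We study the stochastic inertial gradient dynamic with viscosity $\alpha/t$, $\alpha\geq3$, and implicit Hessian-driven damping $\beta(t)$, for smooth convex objectives on a Hilbert space. For $\alpha>3$ and constant $\beta$, Maulen-Soto, Fadili, Attouch and Ochs proved the rate $\cO(t^{-2})$ when $t$ times the noise level is square-integrable. We consider noise of size $t^{-q}$ with $0<q<3/2$, for which this condition fails. For coercive objectives and regular schedules $\beta(t)\sim\beta_0t^b$, $0\leq b<1$, we prove that the worst-case decay exponent of the expected objective gap is exactly
\[
\min\big\{2q-b,\ \max\{2q-1,\ q+b/2\}\big\}.
\]
On this class, a constant $\beta>0$ thus gives convergence for every $q>0$, whereas $\beta\equiv0$ needs $q>1/2$. The best choice is $b=2q/3$, with rate $t^{-4q/3}$. A single objective on $\R^3$, depending only on $\alpha$ and $q$, attains all these exponents. On this objective, no continuous monotone schedule improves on $t^{-4q/3}$ by more than a factor of order $\log^4t$. Without coercivity, in infinite dimension, no schedule with $\beta(t)\leq t/2$ improves the exponent $2q-1$.
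\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
Let $\HH$ be a real separable Hilbert space. We wish to minimize a function $f:\HH\to\R$ such that
\begin{equation}\label{H0}\tag{$\mathrm{H}_0$}
f\in C^2(\HH)\text{ is convex},\qquad \nabla f\text{ is $L$-Lipschitz},\qquad \operatorname{argmin}f\neq\emptyset.
\end{equation}
Our main results concern coercive objectives:
\begin{equation}\label{Hc}\tag{$\mathrm{H}_c$}
f(x)\to+\infty\quad\text{as }\norm{x}\to+\infty.
\end{equation}
In finite dimension and under \eqref{H0}, this only says that $\operatorname{argmin}f$ is bounded. It puts no restriction on how flat $f$ is near its minimizers.

\paragraph{The dynamic.} We consider the system of \cite{MFAO} with the viscosity that corresponds to Nesterov's method \cite{SBC}:
\begin{equation}\label{S}\tag{S-ISIHD}
\begin{cases}
dX(t)=V(t)dt,\qquad Y(t)=X(t)+\beta(t)V(t),\\
dV(t)=-\dfrac{\alpha}{t}V(t)dt-\nabla f(Y(t))dt+\sigma(t,Y(t))dW(t),\qquad t>t_0>0.
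\end{cases}
\end{equation}
Evaluating the gradient at $Y$ instead of $X$ produces the implicit Hessian-driven, or geometric, damping of \cite{ALP,MJ}. Throughout the paper $\alpha\geq3$, the schedule $\beta:[t_0,+\infty[\to\R_+$ is deterministic and continuous, and the initial data are deterministic. The noise level is $\sigma_\infty(t)=\sup_x\norm{\sigma(t,x)}_{\mathrm{HS}}$.

\subsection{Motivations}
For $\alpha>3$ and $\beta$ constant, or a positive constant plus a non-negative multiple of $1/t$, it is proved in \cite{MFAO} that $\EE[f(X(t))-\min f]=\cO(t^{-2})$ if $t\sigma_\infty\in L^2$. The noise condition and the rate are the same for $\beta>0$ as for $\beta\equiv0$. The authors stress that $\beta$ should be chosen with care, possibly independently of the viscosity. This leads to two questions. Does geometric damping allow more noise? If so, what is the most that a choice of $\beta$ can achieve?

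\paragraph{Three competing effects.} The following heuristic is not used in the proofs, but it explains the answer. The noise injects energy at rate $\sigma^2$. Viscosity removes an energy $e$ at rate $e/t$, and the two balance at $e\approx t\sigma^2$. In a very flat well of unit width, the curvature at height $e$ is about $e$. Geometric damping then removes energy at rate $\beta e^2$, which gives $e\approx\sigma/\sqrt\beta$. On the other hand, $Y$ fluctuates at temperature $\beta\sigma^2$, and $X$ is a running average of $Y$. In an asymmetric well this average is biased, at a cost $\beta\sigma^2$. One is led to expect an error of order
\begin{equation}\label{heur}
\min\Big\{t\sigma^2,\ \frac{\sigma}{\sqrt\beta}+\beta\sigma^2\Big\}.
\end{equation}
The second entry is smallest for $\beta\approx\sigma^{-2/3}$, where it is of order $\sigma^{4/3}$.

\subsection{Objectives and Contributions}
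We prove that \eqref{heur} gives the right exponent when
\begin{equation}\label{Hq}\tag{$\mathrm{H}_q$}
\sigma_\infty(t)=\cO(t^{-q}),\qquad 0<q<\tfrac32,
\end{equation}
and the schedule satisfies, for some $\beta_0>0$ and $b\in[0,1]$,
\begin{equation}\label{Hb}\tag{$\mathrm{H}_b$}
\beta\in C^1,\qquad \beta(t)\sim\beta_0t^b,\qquad \beta'(t)=\cO(t^{b-1}),\qquad \beta(t)\leq t/2\ \text{ for large }t.
\end{equation}
The last condition is automatic if $b<1$. Define
\begin{equation}\label{rho}
\rho(b,q)=\min\big\{2q-b,\max\{2q-1,q+b/2\}\big\}=
\begin{cases}
2q-1&\text{if }b\leq2q-2,\\
q+b/2&\text{if }2q-2\leq b\leq2q/3,\\
2q-b&\text{if }2q/3\leq b\leq1.
\end{cases}
\end{equation}
The results are as follows.
\begin{itemize}
\item \emph{The exact exponent.} Under \eqref{H0}, \eqref{Hc}, \eqref{Hq} and \eqref{Hb}, the expected gap is $\cO(t^{-\rho(b,q)})$ (Theorem~\ref{upper}). One objective on $\R^3$, with noise $t^{-q}I_3$, attains this rate for all such schedules, on every late interval $[T,2T]$ and up to a factor $\log^4T$ (Theorem~\ref{lower}(i)).
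\item \emph{The $4/3$ barrier.} The schedule $\beta(t)=t^{2q/3}$ gives the rate $t^{-4q/3}$. On the same objective, no continuous monotone schedule has a better exponent, whatever its growth (Theorem~\ref{lower}(iv)).
\item \emph{Bounded schedules.} Among bounded schedules, to which the analysis of \cite{MFAO} is confined, the best worst-case exponent on coercive objectives is $\max\{q,2q-1\}$. Every positive constant attains it (Theorems~\ref{upper} and~\ref{lower}(ii)).
\item \emph{The role of coercivity.} Under \eqref{H0} alone, in infinite dimension and for $\beta(t)\leq t/2$, the worst-case exponent is $2q-1$. In that setting the condition $t\sigma_\infty\in L^2$ is also necessary for a guarantee $\cO(t^{-2})$ (Propositions~\ref{viscous} and~\ref{noncoercive}).
\end{itemize}
For example, take $q=1/2$ and coercive objectives. The expected gap need not tend to zero if $\beta\equiv0$ or $\beta(t)=t/(\alpha-1)$. The worst-case exponent is $1/2$ for a positive constant $\beta$, and $2/3$ for $\beta(t)=t^{1/3}$.

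\subsection{Relation to prior work}
\paragraph{Stochastic inertial systems.} The closest works are \cite{MFAO} and its companion \cite{MFAO2}, which treats $\beta(t)=t/(\alpha-1)$ by time scaling and averaging. The convergence results of \cite{MFAO} require at least $\sigma_\infty\in L^2$, that is, $q>1/2$ for a power law. Even with the viscosities $\alpha/t^r$ of \cite[Remark~3.6]{MFAO}, the exponents obtained are below $2q-1$, which is less than $4q/3$. Systems without geometric damping are studied under integrability conditions on the noise in \cite{DDPR,BS}, and deterministic errors are treated in \cite{AFK}. The robustness results of \cite{GSW,YCF} for Hessian-damped methods concern multiplicative noise, which vanishes at minimizers. We know of no earlier determination of the worst-case effect of $\beta$ on the noise in \eqref{S}.

\paragraph{Other ways to handle slowly vanishing noise.} First-order flows on compact sets tolerate logarithmically vanishing noise \cite{MS}. By retuning the learning rate and the averaging of an accelerated mirror dynamic, Krichene and Bartlett \cite{KB} obtain rates of the form $t^{-q-1/2}$, which is faster than $t^{-4q/3}$. Our barrier is therefore specific to \eqref{S}. It shows that monotone geometric damping recovers only part of what such retuning offers.

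\paragraph{Borrowed ideas.} The energy in Proposition~\ref{viscous} is a standard variant of that of \cite{SBC}. The filter of Section~\ref{secfilter} is a time-domain form of a Zames--Falb multiplier \cite{ZF}, and the cross term added there is the usual device of hypocoercivity \cite{Vil}. Flat objectives are familiar hard instances \cite{ADR,LCW}. The bias of averaged stochastic gradient iterates on non-quadratic functions is analyzed in \cite{DDB}.

\section{Notation and Preliminaries}
We write $x_\pm=\max\{\pm x,0\}$, and $|\xi|_k=(\EE|\xi|^k)^{1/k}$ for a real random variable $\xi$ and an integer $k\geq1$. The positive constants $c,C$ may change from line to line. In the proofs we translate $f$ so that $\min f=f(0)=0$.

\begin{lemma}\label{three}
Let $f$ be convex and differentiable with $\min f=f(0)=0$. Then
\begin{equation}\label{threepoint}
\ip{\nabla f(y)}{x}\geq f(x)-\ip{\nabla f(y)-\nabla f(x)}{y-x},\qquad\forall x,y\in\HH.
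\end{equation}
Under \eqref{Hc}, there is also $R>0$ such that $\norm{x}\leq R(1+f(x))$ for all $x$.
\end{lemma}
\begin{proof}
Convexity gives $\ip{\nabla f(y)}{y}\geq f(y)\geq f(x)+\ip{\nabla f(x)}{y-x}$. Subtracting $\ip{\nabla f(y)}{y-x}$ gives \eqref{threepoint}. If $f\geq1$ on the sphere of radius $R$, convexity gives $f(x)\geq\norm{x}/R$ for $\norm{x}\geq R$.
\end{proof}

\paragraph{On stochastic differential equations.} The process $W$ is a cylindrical Brownian motion on a separable Hilbert space. As in \cite{MFAO}, we always assume that $\sigma$ is measurable, bounded, and Lipschitz in $x$ uniformly in $t$, for the Hilbert--Schmidt norm. The coefficients of \eqref{S} are then Lipschitz with linear growth, uniformly on bounded time intervals. Hence there is a unique solution, and its supremum over any bounded interval has finite moments of all orders \cite[Chapter~7]{DZ}. All stochastic integrals below are therefore true martingales.

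For a real It\^o process $\Theta$, we denote its drift by $\cA\Theta$ and its quadratic variation by $[\Theta]$. We set
\[
\gamma=\frac\alpha t,\qquad g=\nabla f(Y),\qquad \cE_0=f(X)+\tfrac12\norm{V}^2,\qquad \cD=\ip{g-\nabla f(X)}{V}.
\]
Monotonicity of $\nabla f$ gives $\cD\geq0$, and It\^o's formula gives
\begin{equation}\label{energy}
\cA\cE_0=-\gamma\norm{V}^2-\cD+\tfrac12\norm{\sigma}_{\mathrm{HS}}^2
\leq-\frac{2\alpha}{t}\cE_0+\frac{2\alpha}{t}f(X)+\tfrac12\sigma_\infty^2,\qquad d[\cE_0]\leq2\sigma_\infty^2\cE_0\,dt.
\end{equation}

\section{Upper bounds for $\beta(t)\sim\beta_0t^b$}
\begin{theorem}\label{upper}
Assume \eqref{H0}, \eqref{Hc}, \eqref{Hq} and \eqref{Hb}, and let $\rho=\rho(b,q)$. Then the solution of \eqref{S} satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\big|f(X(t))-\min f+\norm{V(t)}^2\big|_k=\cO(t^{-\rho})$ for every $k\geq1$.
\item $f(X(t))-\min f=\cO(t^{-\rho+\delta})$ a.s., for every $\delta>0$.
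\end{enumerate}
\end{theorem}

\begin{remark}
The schedules of \cite[Corollaries~3.5 and~3.7]{MFAO} satisfy \eqref{Hb} with $b=0$. For these schedules, viscosity $\alpha/t$ and coercive $f$, the values thus converge almost surely for every $q>0$, even when $\sigma_\infty\notin L^2$.
\end{remark}

\subsection{The viscous estimate}
The first estimate needs neither coercivity nor differentiability of $\beta$.

\begin{proposition}\label{viscous}
Assume \eqref{H0} and $\beta(t)\leq t/2$ for $t\geq t_1$. Then
\begin{equation}\label{visc1}
t^2\,\EE[f(X(t))-\min f]\leq C+\frac12\int_{t_1}^tr^2\sigma_\infty^2(r)dr,\qquad t\geq t_1.
\end{equation}
If \eqref{Hq} also holds, then $|\cE_0(t)|_k=\cO(t^{1-2q})$ for every $k\geq1$.
\end{proposition}
\begin{proof}
Let $\cE_1=t^2f(X)+\frac12\norm{2X+tV}^2+(\alpha-3)\norm{X}^2$. We have $d(2X+tV)=((3-\alpha)V-tg)dt+t\sigma dW$, and $f(X)-\ip{g}{X}\leq\beta\cD$ by \eqref{threepoint}. Hence, for $t\geq t_1$,
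\begin{align*}
\cA\cE_1&=2t\big(f(X)-\ip{g}{X}\big)-t^2\cD-(\alpha-3)t\norm{V}^2+\tfrac12t^2\norm{\sigma}_{\mathrm{HS}}^2\\
&\leq-t(t-2\beta)\cD+\tfrac12t^2\sigma_\infty^2\leq\tfrac12t^2\sigma_\infty^2.
\end{align*}
Taking expectations proves \eqref{visc1}. Moreover $d[\cE_1]\leq2t^2\sigma_\infty^2\cE_1dt$. Under \eqref{Hq}, Lemma~\ref{moment} gives $|\cE_1|_k=\cO(t^{3-2q})$, so $|f(X)|_k=\cO(t^{1-2q})$. By the same lemma and \eqref{energy}, $|\cE_0|_k$ is bounded by a solution of $y'=-2\alpha y/t+Ct^{-2q}$. Such a solution is $\cO(t^{1-2q})$, because $2\alpha+1-2q>0$.
\end{proof}

\subsection{Reformulation of \eqref{S} through a filter}\label{secfilter}
The dissipation $\cD$ is hard to bound from below. An energy containing $f(Y)$, as in \cite{MFAO}, has an explicit dissipation, but its It\^o correction $L\beta^2\sigma_\infty^2$ is too large for our purpose when $\beta$ grows. We evaluate $f$ at a smoothed version of $Y$ instead.

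In this subsection we assume \eqref{H0} and \eqref{Hb} with $b<1$. Fix $t_1\geq\max\{1,t_0\}$ large, and set $\mu=\beta/2>0$ and $\nu=\beta'/\beta=\cO(1/t)$ on $[t_1,+\infty[$. Define
\[
\dot Z=\frac{Y-Z}{\mu},\quad Z(t_1)=X(t_1),\qquad P=\frac{Z-X}{\mu},\qquad Q=V-P.
\]
Since $Y=X+2\mu V$, these processes satisfy
\begin{equation}\label{filter}
\dot Z=V+Q,\qquad\dot P=\frac Q\mu-\nu P,\qquad dQ=\Big(-\gamma V-g-\frac Q\mu+\nu P\Big)dt+\sigma dW.
\end{equation}
Let
\[
\cE_2=f(Z)+\tfrac12\norm{V}^2+\tfrac12\norm{Q}^2,\qquad
\cD_Z=\ip{g-\nabla f(Z)}{V+Q}=\frac1\mu\ip{\nabla f(Y)-\nabla f(Z)}{Y-Z}\geq0.
\]

\begin{lemma}\label{E2}
If $t_1$ is large enough, then on $[t_1,+\infty[$
\[
\cA\cE_2\leq-\cD_Z-\frac{\norm{Q}^2}{2\mu}+\sigma_\infty^2,\qquad d[\cE_2]\leq4\sigma_\infty^2\cE_2\,dt.
\]
\end{lemma}
\begin{proof}
By \eqref{filter} and $P=V-Q$,
\[
\cA\cE_2=-\cD_Z-\gamma\norm{V}^2-\frac{\norm{Q}^2}{\mu}+\ip{Q}{(\nu-\gamma)V-\nu Q}+\norm{\sigma}_{\mathrm{HS}}^2.
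\]
The inner product is at most $\gamma\norm{V}^2+\big(\frac{(\nu-\gamma)^2}{4\gamma}+|\nu|\big)\norm{Q}^2$. The coefficient of $\norm{Q}^2$ here is $\cO(1/t)$. As $\mu=o(t)$, it is at most $1/(2\mu)$ for large $t$. The martingale part of $d\cE_2$ is $\ip{V+Q}{\sigma dW}$, and $\norm{V+Q}^2\leq4\cE_2$.
\end{proof}

The next lemma turns a bound on $\cE_2$ into a better one.

\begin{lemma}\label{improve}
Assume also \eqref{Hc} and \eqref{Hq}. Let $a\geq0$ and $\kappa\in[b,1[$. If $|\cE_2(t)|_k=\cO(t^a)$ for every $k$, then
\[
|\cE_2(t)|_k=\cO\big(t^{2a-\kappa-b}+t^{\kappa-2q}\big)\qquad\text{for every }k.
\]
\end{lemma}
\begin{proof}
Let $\Phi=\ip{Q-P}{Z}=\ip{2Q-V}{Z}$. By \eqref{filter},
\[
\cA\Phi=\ip{2Q-V}{V+Q}-\ip{g}{Z}-\frac2\mu\ip{Q}{Z}+\ip{2\nu P-\gamma V}{Z}.
\]
The first term is at most $\frac52\norm{Q}^2-\frac12\norm{V}^2$, and $\ip{g}{Z}\geq f(Z)-\mu\cD_Z$ by \eqref{threepoint}. Thus
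\begin{equation}\label{Phi}
\cA\Phi\leq-\cE_2+3\norm{Q}^2+\mu\cD_Z+\frac2\mu\norm{Q}\norm{Z}+\frac Ct\sqrt{\cE_2}\,\norm{Z}.
\end{equation}
Since $\kappa\geq b$, we can choose $\omega_0>0$ such that $\omega(t)=\omega_0t^{-\kappa}$ satisfies $\omega\mu\leq1/12$ on $[t_1,+\infty[$. Set
\[
\cE_3=\cE_2+\omega\Phi+6\omega^2\norm{Z}^2.
\]
From $\norm{2Q-V}^2\leq10\,\cE_2$ we get $\omega|\Phi|\leq\frac12\cE_2+5\omega^2\norm{Z}^2$, and so
\begin{equation}\label{equiv}
\tfrac12\cE_2+\omega^2\norm{Z}^2\leq\cE_3\leq\tfrac32\cE_2+11\omega^2\norm{Z}^2.
\end{equation}
We have $-\omega/t\leq\omega'\leq0$, $1/t\leq C\omega$ and $\norm{\dot Z}\leq2\sqrt{\cE_2}$. Lemma~\ref{E2} and \eqref{Phi} therefore give
\[
\cA\cE_3\leq-(1-\omega\mu)\cD_Z-\frac{\norm{Q}^2}{4\mu}+\frac{2\omega}{\mu}\norm{Q}\norm{Z}-\omega\cE_2+C\omega^2\sqrt{\cE_2}\,\norm{Z}+\sigma_\infty^2.
\]
The first term is non-positive. The next two add up to at most $4\omega^2\norm{Z}^2/\mu$. The following two add up to at most $-\frac34\omega\cE_2+C\omega^3\norm{Z}^2$. Using \eqref{equiv} and $\omega\leq1/\mu$, we obtain
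\[
\cA\cE_3\leq-\frac\omega2\cE_3+C\frac{\omega^2}{\mu}\norm{Z}^2+\sigma_\infty^2,\qquad
d[\cE_3]\leq\norm{V+Q+\omega Z}^2\sigma_\infty^2dt\leq C\sigma_\infty^2\cE_3\,dt.
\]
By Lemma~\ref{three}, $\big|\norm{Z}^2\big|_k\leq R^2(1+|\cE_2|_{2k})^2=\cO(t^{2a})$. Lemma~\ref{moment} then bounds $|\cE_3|_k$ by a solution of
\[
y'=-\tfrac12\omega_0t^{-\kappa}y+C\big(t^{2a-2\kappa-b}+t^{-2q}\big).
\]
Lemma~\ref{ode} and the inequality $\cE_2\leq2\cE_3$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
(i) If $b\leq2q-2$ or $b=1$, then $\rho=2q-1$ and Proposition~\ref{viscous} applies. Suppose that $2q-2<b<1$, so that $\rho=\min\{2q-b,q+b/2\}$. We can choose $a_0\geq0$ with
\[
1-2q<a_0<1-q+b/2.
\]
Lemmas~\ref{E2} and~\ref{moment} give $|\cE_2(t)|_k\leq C(1+\int_{t_1}^t\sigma_\infty^2)=\cO(t^{a_0})$ for every $k$.

Assume that $|\cE_2|_k=\cO(t^a)$ for every $k$, where $0\leq a\leq a_0$. The number $\kappa=\max\{b,a+q-b/2\}$ lies in $[b,1[$, and Lemma~\ref{improve} yields
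\begin{equation}\label{boot}
|\cE_2|_k=\cO\big(t^{\max\{b-2q,\ a-q-b/2\}}\big)\qquad\text{for every }k.
\end{equation}
We have $q+b/2>0$ and $a_0\geq(b-2q)_+$. Finitely many applications of \eqref{boot} therefore bring us to $a=(b-2q)_+$, and one more gives $|\cE_2|_k=\cO(t^{-\rho})$. This bounds $\norm{V}^2$ and $f(Z)$.

To return to $X$, let $U=2X-Z$. By \eqref{filter}, $\dot U=P=(Z-U)/\beta$. Convexity gives
\[
\frac{d}{dt}f(U)\leq\frac{f(Z)-f(U)}{\beta}.
\]
Lemmas~\ref{moment} and~\ref{ode}, with $\kappa=b$, show that $|f(U)|_k=\cO(t^{-\rho})$. Finally $f(X)\leq\frac12f(Z)+\frac12f(U)$.

(ii) The standard inequality $\norm{\nabla f}^2\leq2Lf$ gives $|\frac{d}{dt}f(X)|\leq\sqrt L\,\cE_0$. Hence
\[
S_n:=\sup_{t\in[n,n+1]}f(X(t))\leq f(X(n))+\sqrt L\int_n^{n+1}\cE_0(t)dt.
\]
By (i), $|S_n|_k=\cO(n^{-\rho})$, so $\mathbb{P}(S_n>n^{-\rho+\delta})=\cO(n^{-k\delta})$. Take $k>1/\delta$ and apply the Borel--Cantelli lemma. \qed

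\section{Lower bounds for general $\beta$}
The hard instance has three coordinates: a flat well, an asymmetric well and a quadratic. Let $\phi$ be the even $C^2$ function with
\[
\phi(0)=0,\qquad\phi(x)=e^{-1/|x|}\ \text{ for }0<|x|\leq\tfrac15,\qquad\phi''\text{ constant on }[\tfrac15,+\infty[.
\]
It is convex by Lemma~\ref{flat}. For $M\geq1$, let
\[
\psi(x)=\psi_0(x_+)+M\psi_0(x_-),\qquad\psi_0(x)=\frac{x^3}{1+x}.
\]
Since $\psi_0''(x)=2-2(1+x)^{-3}$, the function $\psi$ is convex and $C^2$, with bounded second derivative. We take
\begin{equation}\label{instance}
f(x)=\phi(x_1)+\psi(x_2)+\tfrac12x_3^2,\qquad\sigma(t,x)=t^{-q}I_3.
\end{equation}
This instance satisfies \eqref{H0}, \eqref{Hc} and \eqref{Hq}. Its only minimizer is $0$, and $\min f=0$.

\begin{theorem}\label{lower}
Let $\alpha\geq3$ and $0<q<3/2$. There is $M=M(\alpha,q)$ such that the following holds for \eqref{instance} and any initial data. Write $m(T)=\sup_{t\in[T,2T]}\EE f(X(t))$. In (i)--(iii), $T$ is any sufficiently large number and $c>0$ does not depend on $T$.
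\begin{enumerate}[label=(\roman*)]
\item If $\beta$ satisfies \eqref{Hb}, then $m(T)\geq c\,T^{-\rho(b,q)}/\log^4T$. If $b\geq2q/3$, the logarithm can be omitted.
\item If $\beta$ is bounded, then $m(T)\geq c\,T^{-\max\{q,2q-1\}}/\log^4T$.
\item If $\beta\equiv0$, then $m(T)\geq c$ for $q\leq1/2$, and $m(T)\geq c\,T^{1-2q}/\log^2T$ for $q>1/2$.
\item If $\beta$ is monotone, then
\[
\limsup_{t\to+\infty}\ t^{4q/3}(\log t)^4\,\EE f(X(t))>0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{upper} and~\ref{lower}(i) give, on this instance and under \eqref{Hb},
\[
\lim_{T\to+\infty}\frac{\log m(T)}{\log T}=-\rho(b,q).
\]
In particular, its expected gap tends to zero if and only if $b<2q$. We do not claim that the powers of the logarithm are optimal. Item (iv) makes no claim about non-monotone schedules, and schedules that depend on the state are outside our setting.
\end{remark}

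The coordinates of \eqref{instance} decouple. In the next three subsections, $(X,V)$ therefore denotes a solution of the scalar system with noise $t^{-q}$ and objective $\phi$, $\psi$ or $x^2/2$. The quantities $\cE_0$ and $\cD$ refer to that objective. For $T\geq\max\{2,t_0\}$ we put $s=T^{-q}$, so that
\[
s^2/8\leq\sigma^2\leq s^2\quad\text{and}\quad\gamma\leq\alpha/T\qquad\text{on }[T,2T].
\]
We use the time averages $\Eb\xi=\frac1T\int_T^{2T}\EE\xi(t)dt$ and $\Pb(F)=\Eb\mathbf{1}_F$, together with the identity
\begin{equation}\label{dynkin}
\Eb[\cA\Theta]=\frac{\EE\Theta(2T)-\EE\Theta(T)}{T}.
\end{equation}
We also fix $\zeta\in C^2(\R_+)$ such that $0\leq\zeta'\leq1$, $\zeta(u)=u$ on $[0,\frac12]$, and $\zeta$ is constant on $[1,+\infty[$.

\subsection{Small $\beta$: the flat well}
\begin{proposition}\label{small}
Let the objective be $\phi$. There are $A\geq16$ and $c>0$, depending only on $\alpha$, with the following property. Suppose that $\beta\leq B$ on $[T,2T]$ and
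\begin{equation}\label{level}
As^{4/3}\leq\varepsilon\leq\frac1A\min\Big\{1,\ Ts^2,\ \frac{s}{\sqrt B\log^2T}\Big\},
\end{equation}
where the last entry is $+\infty$ if $B=0$. Then $\Lambda:=\log(1/\varepsilon)\leq2\log T$ and $\Eb\phi(X)\geq c\,\varepsilon/\Lambda^2$.
\end{proposition}
\begin{proof}
The constants $C$ in this proof depend only on $\alpha$, and $A$ is chosen large compared with them. Since $\varepsilon\geq s^{4/3}\geq T^{-2}$, we have $\Lambda\leq2\log T$. For $A\geq16$, \eqref{level} then gives
\begin{equation}\label{cons}
\frac\varepsilon T\leq\frac{s^2}{A},\qquad B\varepsilon^2\Lambda^4\leq\frac{s^2}{A},\qquad\frac{s^2}{\varepsilon^{3/2}}\leq\frac1A.
\end{equation}
Dividing the first two inequalities by $\varepsilon^{3/2}$ gives $1/(T\sqrt\varepsilon)\leq1/A$ and $2B\sqrt\varepsilon\leq\Lambda^{-2}$. In particular, $|Y-X|\leq\Lambda^{-2}$ whenever $|V|\leq2\sqrt\varepsilon$. As $\varepsilon\leq1/A$, Lemma~\ref{flat} applies there.

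\emph{Step 1: the energy is often above $\varepsilon/2$.} Let $\Theta=\varepsilon\zeta(\cE_0/\varepsilon)\in[0,\varepsilon]$. By \eqref{energy},
\[
\cA\Theta=\zeta'(\cE_0/\varepsilon)\Big(\frac{\sigma^2}{2}-\gamma V^2-\cD\Big)+\frac{\sigma^2V^2}{2\varepsilon}\zeta''(\cE_0/\varepsilon).
\]
This vanishes on $\{\cE_0>\varepsilon\}$. On $\{\cE_0\leq\varepsilon\}$ we have $V^2\leq2\varepsilon$, and Lemma~\ref{flat}(i) gives $\cD\leq3B\Lambda^4\varepsilon V^2$. On that set, \eqref{cons} yields $\gamma V^2+\cD\leq(2\alpha+6)s^2/A\leq s^2/32$. Consequently,
\[
\cA\Theta\geq\frac{s^2}{32}-Cs^2\mathbf{1}_{\{\cE_0>\varepsilon/2\}}.
\]
By \eqref{dynkin}, $\Eb[\cA\Theta]\leq\varepsilon/T\leq s^2/64$. Hence $\Pb(\cE_0>\varepsilon/2)\geq p_0$, where $p_0>0$ does not depend on $A$.

\emph{Step 2: part of this energy is potential.} Fix an odd non-decreasing $\chi\in C^2(\R)$, equal to the identity on $[-1,1]$ and constant on $[2,+\infty[$. The process $\Theta=\arctan(X)\chi(V/\sqrt\varepsilon)$ is bounded, and
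\[
\cA\Theta=\frac{V\chi}{1+X^2}-\frac{\arctan(X)\chi'}{\sqrt\varepsilon}\big(\gamma V+\phi'(Y)\big)+\frac{\sigma^2}{2\varepsilon}\arctan(X)\chi'',
\]
where $\chi,\chi',\chi''$ are evaluated at $V/\sqrt\varepsilon$. The first term is non-negative. On
\[
F=\{\cE_0>\varepsilon/2,\ \phi(X)\leq\varepsilon/4\}
\]
we have $V^2>\varepsilon/2$ and $|X|\leq1$, so this term is at least $\sqrt\varepsilon/4$. The second term vanishes unless $|V|\leq2\sqrt\varepsilon$, and in that case Lemma~\ref{flat}(ii) bounds $\phi'(Y)$. Thus \eqref{dynkin} gives
\[
\Pb(F)\leq C\Big(\frac1{T\sqrt\varepsilon}+\frac{s^2}{\varepsilon^{3/2}}+\Lambda^2\varepsilon\Big)+C\frac{\Lambda^2}{\varepsilon}\Eb\phi(X).
\]
For large $A$, the first summand is at most $p_0/2$. Step~1 and Markov's inequality give $p_0\leq\Pb(F)+4\Eb\phi(X)/\varepsilon$. The claim follows.
\end{proof}

\subsection{Large $\beta$: the asymmetric well}
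\begin{proposition}\label{large}
There are $M\geq1$ and $c>0$, depending only on $\alpha$ and $q$, with the following property. Let the objective be $\psi$, and suppose that
\begin{equation}\label{apriori}
\limsup_{t\to+\infty}t^{2q-1}\EE\psi(X(t))\leq\frac1{3-2q}.
\end{equation}
Then, for every sufficiently large $T$, the conditions
\begin{equation}\label{window}
B\leq\beta\leq4B\ \text{ on }[T,2T],\qquad\max\{1,T^{q-1/2}\}\leq B\leq8T/q
\end{equation}
imply $\sup_{t\in[T,2T]}\EE\psi(X(t))\geq cBs^2$.
\end{proposition}
\begin{proof}
All constants in this proof depend only on $\alpha$ and $q$. In particular, they do not depend on $M$, although the threshold for $T$ may.

Take expectations in \eqref{energy}, multiply by $t^{2\alpha}$ and integrate. With \eqref{apriori}, this gives
\[
\limsup_{t\to+\infty}t^{2q-1}\EE\cE_0(t)\leq\frac{2\alpha(3-2q)^{-1}+1/2}{2\alpha+1-2q}.
\]
For large $T$, we deduce from this bound, \eqref{energy} and \eqref{dynkin} that
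\begin{equation}\label{budget}
\sup_{[T,2T]}\EE\cE_0\leq CTs^2,\qquad\Eb\cD\leq Cs^2.
\end{equation}
Put $u=Bs^2$ and define $\ell>0$ by $\psi_0(\ell)=u$. By \eqref{window}, $Bs\sqrt T\geq1$, so $\psi_0(Bs\sqrt T)\geq\frac12B^2s^2T\geq u$. Therefore
\begin{equation}\label{ell}
\ell\leq Bs\sqrt T.
\end{equation}
We will use that $\psi_0(\lambda x)\leq\lambda^3\psi_0(x)$ for $\lambda\geq1$, and that $\psi_0(x)/x^2$ is increasing.

Suppose that $\EE\psi(X(t))\leq\eta^3u$ on $[T,2T]$ for some $\eta\in\,]0,1]$. We show that this is impossible if $M$ is large and $\eta$ is small. Jensen's inequality gives $\psi_0(\EE|X|)\leq\eta^3\psi_0(\ell)\leq\psi_0(\eta\ell)$, that is,
\begin{equation}\label{Xsmall}
\EE|X(t)|\leq\eta\ell\qquad\text{on }[T,2T].
\end{equation}

\emph{Step 1: the force is of order at most $u/\ell$.} If $Y\leq X+\ell$, then $\psi'(Y)\leq\psi_0'(X_++\ell)$. Otherwise $V>\ell/(4B)$, and $\psi'(Y)-\psi'(X)=\cD/V\leq4B\cD/\ell$. In both cases,
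\[
\psi'(Y)_+\leq\psi_0'(X_++\ell)+4B\cD/\ell.
\]
By convexity, $\ell\psi_0'(X_++\ell)\leq\psi_0(X_++2\ell)\leq27(\psi(X)+u)$. With \eqref{budget} we get $\Eb[\psi'(Y)_+]\leq Cu/\ell$. Next, \eqref{dynkin} for $\Theta=V$, together with \eqref{budget} and \eqref{ell}, gives
\[
|\Eb\psi'(Y)|\leq\frac CT\sup_{[T,2T]}\EE|V|\leq\frac{Cs}{\sqrt T}\leq\frac{Cu}{\ell}.
\]
Since $|z|=2z_+-z$, it follows that
\begin{equation}\label{force}
\Eb|\psi'(Y)|\leq C_1u/\ell.
\end{equation}

\emph{Step 2: the speed is of order at least $\ell/B$.} Let $v=\theta\ell/B$ with $\theta\in\,]0,1[$, and let $\Theta=v^2\zeta(V^2/v^2)\in[0,v^2]$. As a function of $V$, this equals $V^2$ for $|V|\leq v/2$ and is constant for $|V|\geq v$. Its first and second derivatives are bounded by $2v$ and $C$. Hence
\[
\cA\Theta\geq\frac{s^2}{8}-Cs^2\mathbf{1}_{\{|V|>v/2\}}-\frac{2\alpha v^2}{T}-2v|\psi'(Y)|.
\]
We have $vu/\ell=\theta s^2$, and $v^2/T\leq\theta^2s^2$ by \eqref{ell}. So \eqref{dynkin} and \eqref{force} give
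\[
\tfrac18\leq C\,\Pb(|V|>v/2)+(2\alpha+1)\theta^2+2C_1\theta.
\]
Fixing $\theta$ small, we obtain $\Eb|V|\geq c_1\ell/B$ for some $c_1>0$.

\emph{Step 3: the velocity is mostly positive.} Let $\delta=M^{-1/2}$. For $y\geq\delta\ell$,
\[
\frac{\psi_0'(y)}{y}\geq\frac{\psi_0(y)}{y^2}\geq\frac{\psi_0(\delta\ell)}{\delta^2\ell^2}\geq\frac{\delta u}{\ell^2}.
\]
Thus $Y_-\leq\delta\ell+\ell^2|\psi'(Y)|/(M\delta u)$, and \eqref{force} gives $\Eb Y_-\leq(1+C_1)\ell/\sqrt M$. Moreover $BV_-\leq(X-Y)_+\leq|X|+Y_-$. By \eqref{Xsmall} and Step~2,
\[
\Eb V=\Eb|V|-2\Eb V_-\geq\frac\ell B\Big(c_1-2\eta-\frac{2(1+C_1)}{\sqrt M}\Big).
\]
On the other hand, \eqref{Xsmall} and \eqref{window} give
\[
\Eb V=\frac{\EE X(2T)-\EE X(T)}{T}\leq\frac{2\eta\ell}{T}\leq\frac{16\eta}{q}\,\frac\ell B.
\]
These two bounds are incompatible once $2(1+C_1)/\sqrt M\leq c_1/2$ and $(2+16/q)\eta<c_1/2$. This proves the proposition with $c=\eta^3$.
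\end{proof}

\subsection{Very large $\beta$: the quadratic}
For the objective $\lambda x^2/2$ and a scalar noise $\varsigma(t)$, the system is linear. Variation of constants and It\^o's isometry give
\begin{equation}\label{green}
\EE X(t)^2\geq\int_{t_0}^tG_\lambda(t,r)^2\varsigma(r)^2dr,
\end{equation}
where $G_\lambda(\cdot,r)$ solves $\ddot x+(\gamma+\lambda\beta)\dot x+\lambda x=0$ with $x(r)=0$ and $\dot x(r)=1$.

\begin{proposition}\label{huge}
Let the objective be $x^2/2$. If $\beta(t)\geq2t/q$ for all $t\geq t_1$, then $\EE X(t)^2\geq c\,t^{-q}$ for large $t$.
\end{proposition}
\begin{proof}
Let $\theta=q/2$, $r\geq t_1$, $x=G_1(\cdot,r)$ and $w=t\dot x+\theta x$. With $h=\alpha-1-\theta+t\beta$, we have
\[
\dot x=-\frac\theta tx+\frac1tw,\qquad\dot w=\Big(\frac{\theta h}{t}-t\Big)x-\frac htw.
\]
The off-diagonal coefficients are non-negative, because $\theta h/t\geq\theta\beta\geq t$. Since $x(r)=0$ and $w(r)>0$, it follows that $x\geq0$ and $w>0$ on $[r,+\infty[$. Hence $(t^\theta x)'=t^{\theta-1}w>0$. For $t\geq t_2:=t_1+1$, \eqref{green} now gives
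\[
\EE X(t)^2\geq\Big(\frac{t_2}{t}\Big)^{2\theta}\int_{t_1}^{t_2}G_1(t_2,r)^2r^{-2q}dr,
\]
and the integral is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
Take $M$ from Proposition~\ref{large}. Each of the three terms of $f$ is a lower bound for $f$.

(i) and (ii). Suppose first that $\beta(t)=\cO(t^b)$ with $0\leq b<2q/3$. Then $\rho=\max\{2q-1,q+b/2\}$ lies in $]0,4q/3[$. Take $B=CT^b$, and let $\varepsilon$ be the right-hand side of \eqref{level}. We have $\varepsilon\geq cT^{-\rho}/\log^2T$, which exceeds $As^{4/3}$ for large $T$. Proposition~\ref{small} gives $m(T)\geq cT^{-\rho}/\log^4T$. This proves (ii), and (i) for $b<2q/3$.

Now assume \eqref{Hb} with $b\geq2q/3$. Applying \eqref{visc1} to the second coordinate gives \eqref{apriori}. Let $B=\min_{[T,2T]}\beta\sim\beta_0T^b$. Since $b>\max\{0,q-1/2\}$ and $2^b<4$, \eqref{window} holds for large $T$. Proposition~\ref{large} gives $m(T)\geq cT^{b-2q}$.

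(iii) Apply Proposition~\ref{small} with $B=0$ and $\varepsilon=\min\{1,Ts^2\}/A$.

(iv) A non-increasing schedule is bounded, and $\max\{q,2q-1\}<4q/3$, so (ii) settles that case. Let $\beta$ be non-decreasing, and suppose for contradiction that
\begin{equation}\label{contra}
\EE f(X(t))=o\big(t^{-4q/3}/\log^4t\big).
\end{equation}
Since $4q/3>2q-1$, the second coordinate satisfies \eqref{apriori}. By Proposition~\ref{huge}, $\beta(t)<2t/q$ for arbitrarily large $t$. Put $u_n=\beta(2^n)/2^n$ and $K=4/q$. Monotonicity gives $u_{n+1}\geq u_n/2$ for all large $n$, and $u_n\leq K$ for infinitely many $n$.

We claim that infinitely many $n$ satisfy both $u_n\leq2K$ and $u_{n+1}\leq2u_n$. Otherwise, for all large $n$, $u_n\leq2K$ implies $u_{n+1}>2u_n$. The sequence then exceeds $K$ at some large index. It stays above $K$ from there on, since it increases when it is at most $2K$ and loses at most half its value otherwise. This contradicts $u_n\leq K$ infinitely often, and proves the claim.

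For such an $n$, let $T=2^n$ and $B=\beta(T)$. Then $B\leq\beta\leq4B$ on $[T,2T]$, and $B\leq8T/q$. For large $n$ there are two cases.
\begin{itemize}
\item If $4B\leq T^{2q/3}/(A\log T)^4$, then $\varepsilon=As^{4/3}$ satisfies \eqref{level} with $4B$ in place of $B$. Proposition~\ref{small} gives $m(T)\geq cs^{4/3}/\log^2T$.
\item Otherwise \eqref{window} holds, because $2q/3>\max\{0,q-1/2\}$. Proposition~\ref{large} gives $m(T)\geq cBs^2\geq cs^{4/3}/\log^4T$.
\end{itemize}
Both cases contradict \eqref{contra}. \qed

\subsection{Non-coercive case}
We end with an elementary example showing that \eqref{Hc} cannot be removed from Theorem~\ref{upper}, even if the minimizer is unique. Let $\HH=\ell^2$, with canonical basis $(e_i)_{i\geq1}$, and let
\[
f(x)=\frac12\sum_{i\geq1}4^{-i}x_i^2,\qquad\sigma(t,x)e_i=\varsigma(t)\sqrt{w_i}\,e_i.
\]
Here $\varsigma\geq0$ is bounded and measurable, $w_i\geq0$ and $\sum_iw_i=1$. Then \eqref{H0} holds and $\sigma_\infty=\varsigma$.

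\begin{proposition}\label{noncoercive}
In each case below, the weights $w_i$ can be chosen so that the conclusion holds for every schedule with $\beta(t)\leq t/2$ for large $t$.
\begin{enumerate}[label=(\roman*)]
\item If $\varsigma(t)=t^{-q}$ with $0<q<3/2$, then $\EE f(X(t))\geq c\,t^{1-2q}/\log^2t$ for large $t$.
\item If $t\varsigma\notin L^2([t_0,+\infty[)$, then $\limsup_{t\to+\infty}t^2\,\EE f(X(t))=+\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\beta(t)\leq t/2$ for $t\geq t_1$. For large $\tau$, choose $i$ with $2^{i-2}\leq\tau<2^{i-1}$, and put $\lambda=4^{-i}$. Then $\frac1{16}\leq\lambda\tau^2\leq\frac14$. Fix $r\in[t_1,\tau/2]$, and define on $[r,\tau]$
\[
x=G_\lambda(\cdot,r),\qquad p(t)=\exp\int_r^t(\gamma+\lambda\beta),\qquad\bar x(t)=\int_r^t\frac{du}{p(u)}.
\]
The function $p$ is increasing, and $p(t)\leq2(t/r)^\alpha$. Integrating $(p\dot x)'=-\lambda px$ twice gives
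\[
|x-\bar x|\leq\tfrac12\lambda\tau^2\sup_{[r,\tau]}|x|\leq\tfrac18\sup_{[r,\tau]}|x|.
\]
Thus $\sup|x|\leq\frac87\bar x(\tau)$, and $x(\tau)\geq\frac67\bar x(\tau)\geq\frac67\,2^{-\alpha-1}r$. By \eqref{green} for the $i$-th coordinate,
\[
\tau^2\,\EE f(X(\tau))\geq c\,w_i\int_{t_1}^{\tau/2}r^2\varsigma(r)^2dr.
\]
For (i), take $w_i=1/(i(i+1))$. For (ii), the numbers $I_i=\int_{t_0}^{2^{i-3}}r^2\varsigma(r)^2dr$ tend to $+\infty$. Choose $i_1<i_2<\cdots$ with $I_{i_j}\geq4^j$, set $w_{i_j}=2^{-j}$, and set all other weights to zero.
\end{proof}

\appendix
\section{Auxiliary results}
\subsection{Deterministic results}
\begin{lemma}\label{ode}
Let $\kappa<1$, $c>0$ and $p\in\R$. If $y\geq0$ is locally absolutely continuous and $y'\leq-ct^{-\kappa}y+Ct^p$ for almost all large $t$, then $y(t)=\cO(t^{p+\kappa})$.
\end{lemma}
\begin{proof}
Let $z=Dt^{p+\kappa}$. Since $\kappa<1$, we have $z'+ct^{-\kappa}z\geq\frac12cDt^p$ beyond some large time $t_2$ that does not depend on $D>0$. Choose $D\geq2C/c$ such that $z(t_2)\geq y(t_2)$. Gronwall's lemma gives $y\leq z$ on $[t_2,+\infty[$.
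\end{proof}

\begin{lemma}\label{flat}
The function $\phi$ is convex. Let $\varepsilon>0$ be small enough, $\Lambda=\log(1/\varepsilon)$ and $|y-x|\leq\Lambda^{-2}$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\phi(x)\leq\varepsilon$ implies $\phi''(y)\leq3\Lambda^4\varepsilon$.
\item $|\phi'(y)|\leq C\Lambda^2(\phi(x)+\varepsilon^2)$, where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in\,]0,\frac15]$,
\[
\phi'(z)=z^{-2}\phi(z),\qquad\phi''(z)=(1-2z)z^{-4}\phi(z),\qquad\phi'''(z)=(1-6z+6z^2)z^{-6}\phi(z).
\]
All three are positive. So $\phi$ is convex, and $\phi,\phi',\phi''$ are non-decreasing on $\R_+$.

(i) We have $|x|\leq1/\Lambda$, hence $|y|\leq1/(\Lambda-1)$ and $\phi''(y)\leq\Lambda^4e^{1-\Lambda}\leq3\Lambda^4\varepsilon$.

(ii) If $|x|\leq1/(2\Lambda)$, then $|y|\leq1/(2\Lambda-4)$ and $|\phi'(y)|\leq4e^4\Lambda^2\varepsilon^2$. Otherwise, the segment between $x$ and $y$ lies in $\{|z|\geq1/(4\Lambda)\}$. On this set $|\phi'|/\phi\leq16\Lambda^2$ for large $\Lambda$, because $\phi'/\phi$ is bounded on $[\frac15,+\infty[$. Hence $\phi(y)\leq e^{16}\phi(x)$ and $|\phi'(y)|\leq16e^{16}\Lambda^2\phi(x)$.
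\end{proof}

\subsection{Stochastic results}
\begin{lemma}\label{moment}
Let $\Theta\geq0$ be an It\^o process on $[t_1,+\infty[$ such that $\Theta$ and $\cA\Theta$ have locally bounded moments of all orders. Let $k\geq1$ be an integer, and suppose that
\[
\cA\Theta\leq-a(t)\Theta+G,\qquad|G(t)|_k\leq j(t),\qquad d[\Theta]\leq h(t)\Theta\,dt,
\]
where $a,j,h\geq0$ are deterministic and locally bounded. Then $|\Theta(t)|_k\leq y(t)$, where $y'=-ay+j+kh$ and $y(t_1)=|\Theta(t_1)|_k$.
\end{lemma}
\begin{proof}
It\^o's formula gives $\cA(\Theta^k)\leq-ka\Theta^k+k\Theta^{k-1}(|G|+kh)$. The function $N=\EE\Theta^k$ is locally absolutely continuous, and H\"older's inequality yields
\[
N'\leq-kaN+k(j+kh)N^{1-1/k}\qquad\text{a.e.}
\]
Thus $w=N^{1/k}$ satisfies $w'\leq-aw+j+kh$ a.e. on every interval where $N>0$. We have $w\leq y$ at $t_1$ and at every zero of $N$. Gronwall's lemma on each of these intervals completes the proof.
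\end{proof}

\end{document}
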